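# Twin Policies: A Worst-Case Robustness Barrier for Every Score-Based Listwise Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust preference optimization usually proceeds by redesigning the training loss. We ask how much any such redesign can achieve. Our setting is Plackett–Luce (PL) feedback on lists of $K$ responses with bounded scores, where each ranking is corrupted with probability at most $\rho\le 1/10$ conditional on its list. With unlimited data, pairwise DPO has squared policy error $O(\rho^2)$, while the minimax error is $\Theta(\rho^2/K)$. We prove that in the worst case, no objective built from a policy's scores and the observed rankings recovers more than a polylogarithmic part of this factor $K$.

The reason is an exact coincidence. We construct an instance in which the optimal policy has a *twin*: a policy with error $\Omega(\rho^2/\log^6(K/\rho))$ and the same joint law of scores and rankings. Every score-based objective, convex or not, offline or on-policy, gives the two the same value. We also show that every continuous loss has a global minimizer with error $\Omega(\rho^2/\log^7(K/\rho))$ on some offline two-dimensional log-linear instance. For Thurstone rankings with Gaussian scores, the logarithms disappear: the twin has error at least $\rho^2/60$ for every $K$. In the PL model, a min–max objective that compares two policies attains the minimax error.

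## 1 Introduction

Direct preference optimization (DPO) trains a policy by applying a loss to its implicit rewards, or *scores* (Rafailov et al., 2023). Two lines of work modify this loss. Listwise methods use rankings of $K$ responses (Xia et al., 2008; Song et al., 2024; Liu et al., 2025). Robust methods smooth, debias or reweight the loss to cope with unreliable data (Mitchell, 2023; Chowdhury et al., 2024; J. Wu et al., 2025; Mandal et al., 2025).

X. Wu et al. (2026) join the two lines. They place a total-variation (TV) ball around each ranking label, conditional on the candidate list, and show that the resulting robust PL loss can be evaluated by sorting and optimized efficiently. Their experiments suggest that robustification makes longer lists more useful. Their theorems concern optimization, which leaves a statistical question: **is there a loss for which longer lists protect the learned policy against corrupted rankings?**

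The data do contain such protection. A ranking of $K$ responses contains $\lfloor K/2\rfloor$ independent comparisons, and an uncorrupted ranking leaves all of them intact. This reduces the unavoidable error from order $\rho^2$ to order $\rho^2/K$. One might expect a suitable nonconvex loss to realize this gain, for example by ignoring rankings that look implausible under the policy.

We show that this expectation is wrong in the worst case. Corruption can make a wrong policy look exactly like the optimal one to every test based on its own scores and the observed rankings.

### 1.1 Contributions

All results assume $K\ge2$ and $0<\rho\le1/10$. The lower bounds hold with unlimited data.

- **One instance that defeats every score-based objective.** We construct a finite PL instance with two policies whose score–ranking laws coincide, although one is optimal and the other has error $\Omega(\rho^2/\log^6(K/\rho))$. The laws coincide both offline and on-policy (Theorem 1).
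- **A barrier for log-linear policies.** Every continuous loss has a global minimizer with error $\Omega(\rho^2/\log^7(K/\rho))$ on some offline log-linear instance of dimension two. Unless the loss is constant near the reference policy, this holds for all its global minimizers (Theorem 2).
- **A bound independent of list length.** For Thurstone rankings with Gaussian scores, a twin has error at least $\rho^2/60$ for every $K$ (Theorem 3).
- **Matching benchmarks.** For PL rankings with bounded scores, pairwise DPO has error $O(\rho^2)$, so the barrier is tight up to logarithms. A two-policy objective attains the minimax error $\Theta(\rho^2/K)$. These two benchmarks use standard techniques (Propositions 1 and 2).

### 1.2 Relation to Prior Robustness Lower Bounds

The closest earlier lower bounds restrict the shape of the loss. Long and Servedio (2010) treat convex potentials under label noise. Prasad et al. (2019) treat convex radial losses and trimmed least squares for mean estimation. Chen et al. (2021) treat convex losses for regression with conditionally contaminated labels, the analogue of our noise model. Theorem 1 needs no convexity, continuity or averaging over examples, and its instance does not depend on the objective.

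**Table 1: Comparison with the closest theory.**

| Aspect | X. Wu et al. (2026) | Chen et al. (2021) | This paper |
|---|---|---|---|
| Feedback | PL rankings | Real responses | PL rankings |
| Objectives ruled out | – | Convex losses | All score-based objectives |
| Positive guarantee | Optimization error | Clean prediction error | Clean policy error |
| Role of list length | Computational cost | – | $\widetilde\Theta(\rho^2)$ for the best loss; $\Theta(\rho^2/K)$ for the best estimator |

Appendix A credits the tools used in the proofs.

## 2 Background: From Ranking-Label Ambiguity to Policy Error

We set the KL coefficient to one. A policy $\pi$ has score
$$g_\pi(x,y)=\log\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)},$$
and $g_\pi(x,Y)\in\mathbb R^K$ is its score vector on a list $Y$. The policy class $\Pi$ contains the KL-regularized optimal policy $\pi^\star$. Thus $g_{\pi^\star}$ is the true reward up to a prompt-dependent constant.

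For $a\in\mathbb R^K$, the PL law on rankings $\sigma\in S_K$ is
$$P_a(\sigma)=\prod_{i=1}^K\frac{e^{a_{\sigma_i}}}{\sum_{j\ge i}e^{a_{\sigma_j}}}.$$

**Definition 1 (Admissible oracle).** A ranking oracle $Q$ is *$\rho$-admissible* if, for all $x,Y,\sigma$,
$$Q(\sigma\mid x,Y)\ge(1-\rho)P_{g_{\pi^\star}(x,Y)}(\sigma).$$

Equivalently, a clean ranking $\sigma^\star$ is drawn from the PL law. The reported ranking is then drawn from a distribution within TV distance $\rho$ of $\delta_{\sigma^\star}$. This is the pointwise ambiguity set of X. Wu et al. (2026), used as a noise model.

Offline lists are either *sampled*, with $Y\sim\pi_{\rm ref}^{\otimes K}(\cdot\mid x)$, or *fixed*, with $Y$ the entire response set and $\pi_{\rm ref}$ uniform. We measure error by
$$\mathcal E(\pi)=\mathbb E_{x,Y}\,\big|g_\pi(x,Y)-g_{\pi^\star}(x,Y)\big|_c^2,\qquad |a|_c^2=\frac1{K-1}\sum_i(a_i-\bar a)^2 .$$

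**Assumption 1 (Bounded scores).** Every $\pi\in\Pi$ satisfies $|g_\pi|\le1$.

Under this assumption, $\mathcal E(\pi)$ is within absolute constant factors of the KL-regularized suboptimality $\mathbb E_x\mathrm{KL}(\pi\|\pi^\star)$; see Appendix B. Throughout, $K\ge2$, $0<\rho\le1/10$, and $c,C>0$ denote absolute constants.

## 3 Score-Based Objectives

**Definition 2 (Score-based objective).** The *score–ranking law* $\Lambda_\pi$ is the joint law of $(g_\pi(x,Y),\sigma)$ under the offline data distribution. Its on-policy version $\Lambda^{\rm on}_\pi$ uses $Y\sim\pi^{\otimes K}(\cdot\mid x)$ and the same oracle. An objective is *score-based* if it is a function of $(\Lambda_\pi,\Lambda_\pi^{\rm on})$.

This definition covers the population versions of:

- $\mathbb E\,\ell(g_\pi(x,Y),\sigma)$ for any loss $\ell$, including the robust PL loss at every radius;
- the on-policy version of any such risk, including SAIL (Ding et al., 2024) and its robust listwise extension;
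- trimming by loss value, and worst-case reweighting of examples within a TV or KL ball;
- any of these with a KL penalty toward $\pi_{\rm ref}$.

The simplest member of this family sets the benchmark.

**Proposition 1 (Pairwise DPO).** Suppose Assumption 1 holds and the oracle is $\rho$-admissible. Apply the DPO loss to one uniformly random pair from each list. Every population minimizer over $\Pi$ has $\mathcal E\le200\rho^2$.

The proof is in Appendix F.

## 4 Twin Policies

**Theorem 1 (Twin policies).** For every $K$ and $\rho$, there is an instance with finitely many prompts and responses, sampled lists, a $(\rho/2)$-admissible oracle, and a class $\Pi=\{\pi^\star,\pi^\circ\}$ with scores in $[-0.01,0.01]$, such that
$$\Lambda_{\pi^\circ}=\Lambda_{\pi^\star},\qquad \Lambda^{\rm on}_{\pi^\circ}=\Lambda^{\rm on}_{\pi^\star},\qquad \mathcal E(\pi^\circ)\ge\frac{c\rho^2}{\log^6(K/\rho)}.$$
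In particular, $\pi^\circ$ is a global minimizer over $\Pi$ of every score-based objective.

The full proof is in Appendix C. It has three ingredients.

*A ladder of correct models.* Each response has a latent quality, and the score $G_j$ summarizes $j$ noisy measurements of it. Gamma–Poisson conjugacy makes the ranking PL conditional on the scores at any level $j$. On prompt $j$, the optimal policy uses $G_{j+1}$ and its twin uses $G_j$. The twin is wrong on prompt $j$, but it looks like the optimal policy on prompt $j-1$.

*A forgetting attack.* With probability of order $\rho$, the oracle reports a ranking that has the usual joint law with $G_j$ but is independent of $G_{j+1}$. This is possible even though the two scores are strongly correlated. The last measurement is used to cancel the information in all the earlier ones.

*Balancing.* Further prompts give the twin the same amount of uninformative data. With geometric prompt weights, the differences between the two laws telescope. A final group of prompts cancels the small remainder exactly.

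**Remark 1 (Tuning does not help).** The instance is chosen before the objective. The tie therefore persists however the loss, its robustness radius or its other hyperparameters are selected.

## 5 Robustness Theory

### 5.1 Offline Log-Linear Setting

A tie between two policies need not produce a bad minimizer in a continuous class. The next theorem addresses the log-linear classes analyzed by X. Wu et al. (2026).

For fixed lists, let $\pi_\theta(y\mid x)\propto\exp(\theta^\top\psi(x,y))$. Given a loss $\ell$, write
$$\bar\ell(r,\sigma)=\ell\Big(r-\mathbf 1\log\tfrac1K\textstyle\sum_ie^{r_i},\ \sigma\Big)$$
for its value at the logit vector $r$. Call $\ell$ *flat* if all the functions $\bar\ell(\cdot,\sigma)$ are constant on some neighborhood of $0$. Gradient descent on a flat loss never leaves the reference policy.

**Theorem 2 (Log-linear barrier).** Let $\ell:\mathbb R^K\times S_K\to\mathbb R$ be continuous. There is a $\rho$-admissible fixed-list instance with features $\psi\in[-1/8,1/8]^2$, parameter set $\Theta=\{\|\theta\|_2\le2\}$ and $\pi^\star=\pi_{(1,0)}$, on which the population risk of $\ell$ has a global minimizer $\hat\theta$ with
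$$\mathcal E(\pi_{\hat\theta})\ge\frac{c\rho^2}{\log^7(K/\rho)}.$$
If $\ell$ is not flat, the instance can be chosen so that every global minimizer satisfies this bound.

The full proof is in Appendix D. This instance satisfies Assumption 1 and may depend on $\ell$. The robust PL loss is continuous and not flat at every radius.

### 5.2 Thurstone Setting

In the Thurstone model, $P_a$ is the law of the decreasing order of the utilities $a_i+\varepsilon_i$, with independent standard Gaussian $\varepsilon_i$. Admissibility is defined as before.

**Theorem 3 (A bound independent of $K$).** In the Thurstone model, for every $\rho$ there are a countable prompt distribution and policies $\pi_{\rm ref},\pi^\star,\pi^\circ$, with Gaussian scores under $\pi_{\rm ref}$ on each prompt, for which the following holds. For every $K$, with sampled lists, some $\rho$-admissible oracle gives
$$\Lambda_{\pi^\circ}=\Lambda_{\pi^\star},\qquad\Lambda^{\rm on}_{\pi^\circ}=\Lambda^{\rm on}_{\pi^\star},\qquad\mathcal E(\pi^\circ)\ge\rho^2/60 .$$

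The proof is in Appendix E.

### 5.3 Comparing Two Policies

We return to PL rankings. For score vectors $a,b$, put $d=|a-b|_c$, $\tau=\mathrm{TV}(P_a,P_b)$ and $A=\{\sigma:P_a(\sigma)>P_b(\sigma)\}$. Define
$$\varphi(a,b,\sigma)=\frac{d^2}{\tau}\big(P_a(A)+P_b(A)-2\cdot\mathbf 1_A(\sigma)\big),$$
with $\varphi=0$ when $d=0$. Let $\Psi(\pi,\pi')=\mathbb E\,\varphi(g_\pi(x,Y),g_{\pi'}(x,Y),\sigma)$.

**Proposition 2 (Minimax error).** Suppose Assumption 1 holds and the oracle is $\rho$-admissible.

1. Every minimizer over $\Pi$ of $\sup_{\pi'\in\Pi}\Psi(\cdot,\pi')$ has $\mathcal E\le C\rho^2/K$.
2. For finite $\Pi$ and $n$ independent samples, the empirical minimizer has $\mathcal E\le C\big(\rho^2/K+\log(2|\Pi|/\delta)/n\big)$ with probability at least $1-\delta$.
3. No estimator guarantees error below $\rho^2/(16K)$ on all instances, even with unlimited data.

The proof is in Appendix F.

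**Remark 2 (The twin can be identified).** Once $K\ge C\log^6(K/\rho)$, the two-policy objective selects $\pi^\star$ on the instance of Theorem 1. The data determine the answer, but evaluating each policy separately discards the relevant information.

## 6 Conclusion

For PL rankings with bounded scores and $\rho\le1/10$, longer lists reduce the unavoidable error by a factor of order $K$. In the worst case, score-based objectives obtain at most a polylogarithmic part of that reduction. A method needs more information than each policy's own score–ranking law, and comparing two policies on the same example is enough.

**Limitations.** We do not know whether the logarithms in Theorems 1 and 2 are necessary. The constants are large, so the PL separation is asymptotic in $K$. It does not contradict empirical gains on short lists or under benign noise. Methods that inspect prompts or features directly are not score-based and are outside our lower bounds. We make no claim that the two-policy objective can be optimized efficiently.

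## Appendix A: Additional Related Work

Lee et al. (2025) show that longer PL rankings improve sample efficiency with clean feedback. Under corruption, the rate $\rho^2/K$ parallels learning from untrusted batches (Qiao and Valiant, 2018). The objective in Proposition 2 is a weighted Scheffé test in the tradition of Yatracos (1985) and Baraud (2021). The matching lower bound is the usual two-point contamination argument (Chen et al., 2018). The Bernoulli inequality inside Lemma F.1 is known up to constants (Kontorovich, 2025), and we include a short proof.

Exponential clocks with gamma priors are standard for PL models (Caron et al., 2014). Our ladder is a form of the continuous-time Pólya urn (Athreya and Karlin, 1968). The new steps are the forgetting coupling, the exact balancing of score–ranking laws, and the transfer to log-linear classes.

## Appendix B: Notation and Standard Facts

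Inequalities between ranking laws are entrywise. The law $P_a$ is unchanged by adding a constant to all scores. It is obtained by sorting independent exponential clocks of rates $e^{a_i}$ in increasing order. We use
$$P_b\ge e^{-2K\|a-b\|_\infty}P_a,\qquad \mathrm{TV}(P_a,P_b)\le\sqrt K\,|a-b|_c. \tag{B.1}$$
The first bound holds factor by factor. For the second, center $a-b$. We may assume $\|a-b\|_2\le1$. The KL divergence between the clock vectors is then at most $\|a-b\|_2^2$, since $e^u-1-u\le u^2$ for $|u|\le1$. Pinsker's inequality gives the claim.

For sampled lists, $\mathcal E(\pi)=\mathbb E_x\mathrm{Var}_{\pi_{\rm ref}}(g_\pi-g_{\pi^\star})$. For fixed lists there is an extra factor $K/(K-1)$. With $\pi_t\propto(\pi^\star)^{1-t}\pi^t$,
$$\mathrm{KL}(\pi\|\pi^\star)=\int_0^1t\,\mathrm{Var}_{\pi_t}(g_\pi-g_{\pi^\star})\,dt.$$
Assumption 1 gives $\pi_t/\pi_{\rm ref}\in[e^{-2},e^2]$, which proves the comparison stated in Section 2.

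For sampled lists, a change of measure gives
$$\Lambda_\pi^{\rm on}(da,\sigma)=e^{\sum_ia_i}\Lambda_\pi(da,\sigma). \tag{B.2}$$
So equal offline laws imply equal on-policy laws.

In Appendices C and E, a **prompt** is specified by:

- a random response, whose law is $\pi_{\rm ref}$;
- functions $U,V$ of the response with $\mathbb Ee^U=\mathbb Ee^V=1$, defining $\pi^\star=e^U\pi_{\rm ref}$ and $\pi^\circ=e^V\pi_{\rm ref}$;
- an oracle and a weight $w$.

Prompts are drawn in proportion to their weights. Boldface denotes the vector of values on a list. The **imbalance** of a prompt is the signed measure $w[\mathrm{Law}(\mathbf U,\sigma)-\mathrm{Law}(\mathbf V,\sigma)]$. The two offline laws are equal exactly when the imbalances sum to zero.

## Appendix C: Full Proof of the Twin-Policy Theorem (Theorem 1)

### C.1 The ladder

Set
$$\alpha=\rho/4,\quad L=\lceil C_0\log(K/\rho)\rceil,\quad J=\lceil L/\alpha\rceil,\quad M=100JL^2,\quad N=\lceil K/\rho\rceil,\quad\eta=9J2^{-L}.$$
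Since $K/\rho\ge20$, a sufficiently large absolute constant $C_0$ ensures
$$L\ge4,\qquad\eta\le1/M,\qquad2K\eta\le\alpha,\qquad2Ne^{-L}\le1. \tag{C.1}$$

Under $\mathbb P_0$, let $\Gamma$ be gamma with shape $M$ and rate $M$. Given $\Gamma$, let $\xi_1,\dots,\xi_J$ be Poisson with mean $\Gamma$ and let the clock $T$ be exponential with rate $\Gamma$, all independent. Put $X_j=\xi_1+\dots+\xi_j$, with $X_0=0$. In this appendix $x$ denotes a count.

Given $\xi_1,\dots,\xi_j$ with $X_j=x$, the posterior of $\Gamma$ is $\mathrm{Gamma}(M+x,M+j)$. Hence $T$ has conditional density
$$p_j(t\mid x)=\frac{M+x}{M+j}\Big(1+\frac t{M+j}\Big)^{-(M+x+1)}. \tag{C.2}$$
Equivalently, $\log(1+T/(M+j))$ is exponential with rate $M+x$. Sorting independent clocks of this form gives a PL ranking with weights $M+x_i$.

The law $\mu_j^0$ of $X_j$ is negative binomial with mean $j$, and
$$(M+j)(x+1)\,\mu_j^0(x+1)=j(M+x)\,\mu_j^0(x). \tag{C.3}$$

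Let $\mathbb P$ be $\mathbb P_0$ conditioned on the event $E=\{T\le L,\ \xi_k\le L\text{ for all }k\}$. Let $\mu_j$ be the law of $X_j$ under $\mathbb P$. Its support is $\{0,\dots,jL\}$. Write $I=[1-\eta,(1-\eta)^{-1}]$.

**Lemma C.1 (Truncation).** Let $0\le j\le J$ and $0\le x\le jL$. Under $\mathbb P$:

(a) Given $\xi_1,\dots,\xi_j$ with $X_j=x$, the clock has a density $q_j(t\mid x)$ on $[0,L]$, and $q_j/p_j\in I$ there.

(b) There is a nonincreasing function $\chi_j\le1$ with $\mu_j(x)/[\mu_j^0(x)\chi_j(x)]\in I$.

(c) If $j<J$, then $\mathbb P(\xi_{j+1}=k\mid X_j=x)\ge1/3$ for $k=0,1$.

(d) For $x_1,\dots,x_K\in\{0,\dots,jL\}$, sorting independent clocks with densities $q_j(\cdot\mid x_i)$ gives a law at least $(1-\alpha)P_a$, where $a_i=\log(M+x_i)$.

*Proof.* A Poisson variable $\xi$ whose mean is gamma with shape at most $2M$ and rate at least $M$ satisfies $\mathbb E2^\xi\le(1-1/M)^{-2M}\le16$. So it exceeds $L$ with probability at most $8\cdot2^{-L}$. This applies to each future count given $X_j=x$. It also applies given $(X_j,T)=(x,t)$, when the posterior is $\mathrm{Gamma}(M+x+1,M+j+t)$. Moreover,
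$$\mathbb P_0(T>L\mid X_j=x)\le\big(1+L/(M+j)\big)^{-M}\le2^{-L}. \tag{C.4}$$
Let $E_j=\{T\le L,\ \xi_k\le L\text{ for }k>j\}$. By a union bound, $\mathbb P_0(E_j\mid x)\ge1-\eta$, and $\mathbb P_0(E_j\mid x,t)\ge1-\eta$ for $t\le L$. In particular, $\mathbb P_0(E)\ge1-\eta$.

Under $\mathbb P_0$ and given $X_j$, the first $j$ counts are independent of the clock and the later counts. Therefore
$$q_j(t\mid x)=p_j(t\mid x)\frac{\mathbb P_0(E_j\mid x,t)}{\mathbb P_0(E_j\mid x)},\qquad \mu_j(x)=\mu_j^0(x)\chi_j(x)\frac{\mathbb P_0(E_j\mid x)}{\mathbb P_0(E)}.$$
Here $\chi_j(x)$ is the probability that $x$ balls thrown uniformly into $j$ bins leave at most $L$ in each bin, with $\chi_0(0)=1$. This proves (a) and (b).

For (c), put $s=M+x$ and $r=M+j$. The untruncated probabilities of $0$ and $1$ are $(1+1/r)^{-s}$ and $\frac s{r+1}(1+1/r)^{-s}$. Both are at least $0.99e^{-1.01}>0.36$. Conditioning lowers them by at most $\eta\le0.01$.

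For (d), first use the densities $p_j$ and transform the clocks to exponentials of rates $M+x_i$. Given their order, the spacings are independent exponentials, and the $k$th has rate at least $M(K-k+1)$. Thus, given any order, the largest transformed clock is stochastically dominated by the maximum of $K$ independent exponentials of rate $M$. By (C.4), all original clocks are at most $L$ with conditional probability at least $1-K2^{-L}$. Using (a), the law in (d) is at least
$$(1-\eta)^K(1-K2^{-L})P_a\ge(1-2K\eta)P_a\ge(1-\alpha)P_a.\qquad\square$$

### C.2 The forgetting coupling

**Lemma C.2 (Forgetting).** For $0\le j<J$, there is a random triple $(X,X',T')$ such that:

1. $(X,X')$ has the law of $(X_j,X_{j+1})$ under $\mathbb P$;
2. $(X,T')$ has the law of $(X_j,T)$ under $\mathbb P$;
3. $X'$ and $T'$ are independent.

*Proof.* Write $\mu=\mu_j$ and $\mu^0=\mu_j^0$. Let $q$ be the marginal density of $T$ under $\mathbb P$, and put $h_t(x)=q_j(t\mid x)/q(t)$ for $t\in[0,L]$. Then $h_t$ has $\mu$-mean one.

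By (C.2), $|\partial_x\log p_j(t\mid x)|\le L/M$. For distinct $y,z$ in the support of $\mu$, Lemma C.1(a) and (C.1) give
$$|\log h_t(y)-\log h_t(z)|\le\frac LM|y-z|+4\eta\le\frac{2L}M|y-z|\le0.02.$$
Hence $h_t\le2$, and $|h_t(y)-h_t(z)|\le(4L/M)|y-z|$.

Define
$$\Delta_t(x)=\sum_{y\le x}\mu(y)\big(h_t(y)-1\big)=\sum_{y\le x<z}\mu(y)\mu(z)\big(h_t(y)-h_t(z)\big).$$
This vanishes unless $0\le x<jL$. For such $x$, identity (C.3) and induction on $x$ give
$$S(x):=\sum_{y\le x<z}\mu^0(y)\mu^0(z)(z-y)=\sum_{y\le x}\mu^0(y)(j-y)=\frac{j(M+x)}M\mu^0(x).$$
By (C.3), we also have $S(x)=\frac{(M+j)(x+1)}M\mu^0(x+1)$. So $S(x)\le2JL\min\{\mu^0(x),\mu^0(x+1)\}$. Lemma C.1(b) and the monotonicity of $\chi_j$ now yield
$$|\Delta_t(x)|\le\frac{4L\,\chi_j(x+1)S(x)}{M(1-\eta)^2}\le\frac{8JL^2}{M(1-\eta)^3}\min\{\mu(x),\mu(x+1)\}\le\frac13\min\{\mu(x),\mu(x+1)\}. \tag{C.5}$$

Let $\nu$ be the law of $(X_j,X_{j+1})$, and set
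$$\nu_t(x,x')=\nu(x,x')+\Delta_t(x)\mathbf 1\{x'=x+1\}-\Delta_t(x-1)\mathbf 1\{x'=x\}.$$
By Lemma C.1(c), both $\nu(x,x)$ and $\nu(x,x+1)$ are at least $\mu(x)/3$. Together with (C.5), this shows $\nu_t\ge0$.

Draw $T'\sim q$ and then $(X,X')\sim\nu_{T'}$. Since $\int\Delta_t(x)q(t)\,dt=0$, property 1 holds. The row sums of $\nu_t$ are
$$\mu(x)+\Delta_t(x)-\Delta_t(x-1)=\mu(x)h_t(x),$$
so $\nu_t$ is a probability law and property 2 holds. In each column the two corrections cancel. Thus $X'$ has law $\mu_{j+1}$ for every value of $T'$, which is property 3. $\square$

### C.3 Balancing the two laws

All expectations below are under $\mathbb P$. For $0\le j\le J$ and $0\le k\le N$, define
$$G_j=\log\frac{M+X_j}{\mathbb E[M+X_j]},\qquad H_k=\log\frac{M+(k/N)X_J}{\mathbb E[M+(k/N)X_J]}.$$
Since $JL/M\le0.01$, these scores lie in $[-0.01,0.01]$, and $|H_k-H_{k-1}|\le0.01/N$. Also $G_0=H_0=0$ and $H_N=G_J$.

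Take $K$ independent copies of the truncated model and let $\sigma$ sort their clocks. Let $\mathsf C_j$ be the law of $(\mathbf G_j,\sigma)$ and $\mathsf A_k$ the law of $(\mathbf H_k,\sigma)$. Let $\mathsf D_j$ be the law of $\mathbf G_j$ paired with an independent uniform ranking. Put $w_j=(1-\alpha)^j$. We use three groups of prompts.

**Refinement prompts, $0\le j<J$.** The weight is $w_j$, the response is $(X_j,X_{j+1})$, and $(U,V)=(G_{j+1},G_j)$. The oracle tosses one coin for the whole list.

- With probability $1-\alpha$, it draws each clock independently from $q_{j+1}(\cdot\mid X_{j+1})$.
- With probability $\alpha$, it draws each clock independently from the law of $T'$ given $(X,X')=(X_j,X_{j+1})$ in Lemma C.2.

It then sorts the clocks. By Lemma C.1(d), its law is at least $(1-\alpha)^2P_{\mathbf U}\ge(1-\rho/2)P_{\mathbf U}$. In both branches $(\mathbf V,\sigma)$ has law $\mathsf C_j$. The imbalance is
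$$w_j\big[(1-\alpha)\mathsf C_{j+1}+\alpha\mathsf D_{j+1}-\mathsf C_j\big].$$

**Reset prompts, $0\le j<J$.** The weight is $\alpha w_j$, the response is $X_{j+1}$, and $(U,V)=(0,G_{j+1})$. The oracle is uniform, so it is clean. The imbalance is $\alpha w_j(\mathsf C_0-\mathsf D_{j+1})$.

Since $\sum_{j<J}\alpha w_j=1-w_J$, the first two groups have total imbalance
$$\sum_{j<J}(w_{j+1}\mathsf C_{j+1}-w_j\mathsf C_j)+(1-w_J)\mathsf C_0=w_J(\mathsf C_J-\mathsf C_0). \tag{C.6}$$

**Closing prompts, $1\le k\le N$.** There are two prompts for each $k$, both with response $X_J$.

- The first has weight $w_J/\alpha$ and $(U,V)=(H_{k-1},H_k)$. With probability $\alpha$, its oracle sorts independent clocks from $q_J(\cdot\mid X_J)$. Otherwise it samples from $P_{\mathbf H_k}$.
- The second has weight $(1-\alpha)w_J/\alpha$ and $(U,V)=(H_k,H_{k-1})$. Its oracle is $P_{\mathbf H_k}$.

By (B.1), $P_{\mathbf H_k}\ge(1-\alpha)P_{\mathbf H_{k-1}}$, so both oracles are $(\rho/2)$-admissible. The contributions of $P_{\mathbf H_k}$ cancel between the two prompts, leaving $w_J(\mathsf A_{k-1}-\mathsf A_k)$. Summing over $k$ gives $w_J(\mathsf C_0-\mathsf C_J)$, which cancels (C.6).

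Hence $\Lambda_{\pi^\star}=\Lambda_{\pi^\circ}$. The on-policy laws agree by (B.2).

### C.4 The error of the twin

The refinement prompts have total weight $(1-w_J)/\alpha\in[1/(2\alpha),1/\alpha]$. The reset prompts have total weight at most $1$. The closing prompts have total weight at most $2Ne^{-L}/\alpha\le1/\alpha$. So a refinement prompt is drawn with probability at least $1/6$.

By Lemma C.1(c), given $X_j$, the score $G_{j+1}$ takes two values at distance at least $1/(2M)$, each with probability at least $1/3$. Thus $\mathrm{Var}(G_{j+1}\mid X_j)\ge1/(36M^2)$.

Let $a,b$ be the score vectors of $\pi^\star,\pi^\circ$ on a random prompt and list. Since $G_j$ is a function of $X_j$, for all real $s,t$,
$$\mathbb E|sa+tb|_c^2\ge\gamma_0s^2,\qquad\gamma_0:=\frac1{216M^2}. \tag{C.7}$$
Taking $(s,t)=(1,-1)$ and using $M\le500L^3/\rho$ proves Theorem 1. $\square$

## Appendix D: Full Proof of the Log-Linear Barrier (Theorem 2)

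Identify a prompt with a point of the compact set
$$\mathcal Z=\big\{(u,v,Q):\ u,v\in[-\tfrac18,\tfrac18]^K,\ Q\text{ a law on }S_K,\ Q\ge(1-\rho)P_u\big\}.$$
Response $i$ has features $(u_i,v_i)$, and the oracle is $Q$. Let $e_1=(1,0)$ and $e_2=(0,1)$. Every probability measure $\omega$ on $\mathcal Z$ is an admissible instance with true parameter $e_1$. Its risk is
$$R_\omega(\theta)=\int f_Q(\theta_1u+\theta_2v)\,d\omega,\qquad f_Q(r)=\sum_\sigma Q(\sigma)\bar\ell(r,\sigma).$$

Set
$$\mathcal N=\{\theta:\|\theta-e_1\|_2\le\tfrac14\},\quad\varepsilon=\frac{\rho}{100K},\quad m=\lceil\log_4(2K/\varepsilon)\rceil,\quad\gamma=\frac{\gamma_0}{148m}.$$
Let $\Omega_\gamma$ be the set of $\omega$ such that $\int|su+tv|_c^2\,d\omega\ge\gamma(s^2+t^2)$ for all $s,t$. It is convex and weakly compact.

We show that no mixture of parameters in $\mathcal N$ beats the distant parameter $e_2$ on all instances, and then apply a minimax theorem.

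**Lemma D.1 (Transfer).** For every probability measure $\lambda$ on $\mathcal N$, there is $\omega\in\Omega_{2\gamma}$ with $R_\omega(e_2)=\int R_\omega\,d\lambda$.

*Proof.* Draw a prompt and list from Theorem 1. Let $a,b$ be the score vectors of $\pi^\star,\pi^\circ$ and let $Q$ be the oracle's law. Then $\|a\|_\infty,\|b\|_\infty\le0.01$ and $Q\ge(1-\rho/2)P_a$. For $\sigma\sim Q$, the pairs $(a,\sigma)$ and $(b,\sigma)$ have the same unconditional law.

*A smoothing kernel.* Let $\theta^{(1)},\dots,\theta^{(m)}$ be independent with law $\lambda$, and put
$$A=\sum_{k=1}^m\theta_1^{(k)}\prod_{l>k}\theta_2^{(l)}\in[\tfrac13,\tfrac53].$$
Let $\zeta'$ be independent and uniform on the cube $\mathcal B$ centered at $0$ with half-width $\varepsilon(1-\frac1{2K})$. For a vector $z$, let $\kappa_z$ be the law of $Az+\theta_1^{(m)}\zeta'$.

*A walk from $\kappa_b$ to $\kappa_a$.* Start at $v_0\sim\kappa_b$. A round has $m$ steps
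$$v_k=\theta_1^{(k)}u_k+\theta_2^{(k)}v_{k-1},$$
with fresh $\theta^{(k)}\sim\lambda$. Here $u_k=a$ for $k<m$, and $u_m=a+\zeta$ with fresh $\zeta$ uniform on $[-\varepsilon,\varepsilon]^K$. The endpoint is
$$v_m=Aa+\theta_1^{(m)}(\zeta+z_0),\qquad z_0=\frac{\prod_k\theta_2^{(k)}}{\theta_1^{(m)}}\,v_0.$$
Stop if $\zeta+z_0\in\mathcal B$. Otherwise begin a new round from $v_m$.

By induction, all iterates have sup norm at most $0.02$. So in every round $\|z_0\|_\infty\le4^{-m}\le\varepsilon/(2K)$. Given the round's starting point and parameters, it therefore stops with probability exactly $(1-\frac1{2K})^K\ge1/2$. Given also that it stops, $\zeta+z_0$ is uniform on $\mathcal B$.

Number the steps consecutively across rounds, and let $S$ be the last one. We have shown that $\mathbb ES\le2m$ and that $v_S\sim\kappa_a$ given $(a,b,Q)$.

*The instance.* By (B.1), every triple $(u_k,v_{k-1},Q)$ lies in $\mathcal Z$. Define
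$$\omega=\frac1{\mathbb ES}\,\mathbb E\sum_{k=1}^S\delta_{(u_k,v_{k-1},Q)}.$$
The parameter $\theta^{(k)}$ is independent of $(\mathbf 1\{S\ge k\},u_k,v_{k-1},Q)$, and the loss is bounded on the relevant compact set. Hence
$$\mathbb ES\cdot\Big(R_\omega(e_2)-\int R_\omega\,d\lambda\Big)=\mathbb E\sum_{k=1}^S\big[f_Q(v_{k-1})-f_Q(v_k)\big]=\mathbb E\big[\tilde\ell(b,\sigma)-\tilde\ell(a,\sigma)\big],$$
where $\tilde\ell(z,\sigma)=\int\bar\ell(r,\sigma)\,\kappa_z(dr)$. The right side is zero by Theorem 1.

*Membership in $\Omega_{2\gamma}$.* Fix $s,t$. Put $t'=t\,\mathbb EA$ and $D^2=\mathbb E|sa+t'b|_c^2$. By (C.7), $|s|\le D/\sqrt{\gamma_0}$. Since $a$ and $b$ have the same law, (C.7) also gives $\mathbb E|a|_c^2=\mathbb E|b|_c^2\ge\gamma_0$. The triangle inequality then yields
$$|t'|\le|s|+D/\sqrt{\gamma_0}\le2D/\sqrt{\gamma_0}.$$
As $\mathbb EA\ge1/3$, we get $s^2+t^2\le37D^2/\gamma_0$. Keep only the first step of the walk, where $u_1=a$ and $\mathbb E[v_0\mid a,b]=(\mathbb EA)b$. Jensen's inequality gives
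$$\int|su+tv|_c^2\,d\omega\ge\frac{D^2}{2m}\ge2\gamma(s^2+t^2).\qquad\square$$

**Lemma D.2 (Strictness).** If $\ell$ is not flat, then for every $\lambda$ on $\mathcal N$, some $z\in\mathcal Z$ satisfies $R_{\delta_z}(e_2)<\int R_{\delta_z}\,d\lambda$.

*Proof.* Suppose not, and fix a law $Q\ge(1-\rho/2)P_0$. Taking $u=0$ gives $f_Q(v)\ge\int f_Q(\theta_2v)\,d\lambda$ on $[-\frac18,\frac18]^K$. Since $|\theta_2|\le1/4$, iteration and continuity give $f_Q(v)\ge f_Q(0)$ there.

Now take $v=0$ and $\|u\|_\infty\le\varepsilon$, which is allowed by (B.1). This gives $f_Q(0)\ge\int f_Q(\theta_1u)\,d\lambda$. By continuity, $f_Q(\theta_1u)=f_Q(0)$ for every $\theta$ in the support of $\lambda$. So $f_Q$ is constant on $[-3\varepsilon/4,3\varepsilon/4]^K$.

Apply this to $Q=P_0$ and to $Q=(1-\rho/2)P_0+(\rho/2)\delta_\sigma$. It follows that every $\bar\ell(\cdot,\sigma)$ is constant on that cube, a contradiction. $\square$

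*Proof of Theorem 2.* Sion's (1958) theorem implies that minimum and maximum can be exchanged for a separately continuous, separately affine function on a product of compact convex sets. With Lemma D.1,
$$\min_{\omega\in\Omega_\gamma}\max_\lambda\Big[R_\omega(e_2)-\int R_\omega\,d\lambda\Big]=\max_\lambda\min_{\omega\in\Omega_\gamma}\Big[R_\omega(e_2)-\int R_\omega\,d\lambda\Big]\le0 .$$
So some $\omega\in\Omega_\gamma$ has $R_\omega(e_2)\le\min_{\mathcal N}R_\omega$. Its risk has a global minimizer outside $\mathcal N$.

If $\ell$ is not flat, average the measures from Lemmas D.1 and D.2. The average lies in $\Omega_\gamma$ and makes the bracket negative. The maximum over $\lambda$ is attained, so the common value above is negative. Then every global minimizer lies outside $\mathcal N$.

Finally, $\theta\notin\mathcal N$ implies
$$\mathcal E(\pi_\theta)=\int|(\theta_1-1)u+\theta_2v|_c^2\,d\omega\ge\frac{\gamma}{16}\ge\frac{c\rho^2}{\log^7(K/\rho)}.\qquad\square$$

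## Appendix E: Full Proof of the Thurstone Bound (Theorem 3)

Let $W=\lceil2/\rho\rceil$. A level $j\ge0$ belongs to block $k=\lfloor j/W\rfloor$ and has reset level $i=i(j)=W\max\{k-1,0\}$. Define
$$r_0=0,\qquad r_{j+1}-r_j=\delta_k:=\frac{2^{-k}}{10W^2}.$$
Then $r_j\le1/(5W)\le0.01$ and $r_j-r_i\le3W\delta_k$. For a standard Brownian motion $B$, put
$$G_j=\frac{B_{r_j}}{\sqrt{1-r_j}}-\frac{r_j}{2(1-r_j)},$$
so that $\mathbb Ee^{G_j}=1$. Sort $K$ independent copies by decreasing $B_1$. Given the paths up to time $r_j$, this ranking has law $P_{\mathbf G_j}$. Let $\mathsf C_j$ be its joint law with $\mathbf G_j$.

**Refinement prompt $j$** has weight $w_j$, response $(B_{r_j},B_{r_{j+1}})$, and $(U,V)=(G_{j+1},G_j)$. With probability $1-\rho$, the oracle sorts by $B_1$, so it is admissible. Otherwise it sorts by
$$Z'=B_{r_j}-\frac{r_j-r_i}{\delta_k}(B_{r_{j+1}}-B_{r_j})+\zeta,$$
where independent centered Gaussian noise $\zeta$ makes $\mathrm{Var}\,Z'=1$. This is possible because $r_j+(r_j-r_i)^2/\delta_k\le0.91$. We have
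$$\mathrm{Cov}(Z',B_{r_j})=r_j,\qquad\mathrm{Cov}(Z',B_{r_{j+1}})=r_i.$$

**Reset prompt $j$** has weight $\rho w_j$, response $(B_{r_i},B_{r_{j+1}})$, and $(U,V)=(G_i,G_{j+1})$. Its oracle sorts by $Z''=B_{r_i}+\zeta''$ with fresh $\zeta''\sim N(0,1-r_i)$, so it is clean.

Centered Gaussian pairs with equal covariance matrices have equal laws. So $(B_{r_j},Z')$ has the law of $(B_{r_j},B_1)$, and $(B_{r_{j+1}},Z')$ has the law of $(B_{r_{j+1}},Z'')$. The two prompts therefore have combined imbalance
$$w_j\big[(1-\rho)\mathsf C_{j+1}+\rho\,\mathsf C_{i(j)}-\mathsf C_j\big].$$
These imbalances sum to zero if $w$ is a finite stationary measure for the chain that moves from $j$ to $j+1$ with probability $1-\rho$, and to $i(j)$ otherwise.

Put $p=(1-\rho)^W\le e^{-2}$ and $\phi=p/(1-p)<0.16$. Take $w_j=\phi^k(1-\rho)^{j-kW}$. Stationarity is immediate except at the first level of each block. There it follows from
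$$p\phi^{k-1}+(1-p)\phi^{k+1}=\phi^k\quad(k\ge1),\qquad(1-p)(1+\phi)=1 .$$
So the offline laws agree, and (B.2) gives the on-policy claim.

The refinement prompts of block $0$ have total probability $(1-\phi)/(1+\rho)\ge0.76$. On each of them, $\mathrm{Var}(U-V)\ge\delta_0\ge\rho^2/44.1$, since $W\le2.1/\rho$. Thus $\mathcal E(\pi^\circ)\ge\rho^2/60$. $\square$

## Appendix F: Full Proofs of the Benchmarks

*Proof of Proposition 1.* Fix a pair with true score gap $s^\star$ and observed win probability $q$. Its expected loss at gap $s$ is $\log(1+e^s)-qs$. The derivative at $s^\star$ has absolute value at most $\rho$, and the second derivative is at least $1/10$ on $[-2,2]$. Comparing a minimizer with $\pi^\star$ gives
$$0\ge\tfrac1{20}\mathbb E(s-s^\star)^2-\rho\,\mathbb E|s-s^\star|.$$
So $\mathbb E(s-s^\star)^2\le400\rho^2$. For a uniformly random pair, the left side equals $2\mathcal E$. $\square$

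**Lemma F.1.** For $a,b\in[-1,1]^K$, with $d$ and $\tau$ as in Section 5.3,
$$\tau\ge\min\{2/5,\ \sqrt K\,d/100\}.$$

*Proof.* Assume $d>0$. By averaging, some matching of $\lfloor K/2\rfloor$ pairs has squared differences in score gaps summing to at least $Kd^2/2$. Its comparisons $B_k$ are independent Bernoulli variables, with mean vectors $p$ under $P_a$ and $q$ under $P_b$. Since the sigmoid has slope at least $1/10$ on $[-2,2]$, we have $D:=\|p-q\|_2\ge\sqrt K\,d/20$.

Put $u=(p-q)/D$ and $Z=\sum_ku_kB_k$. Under either law, $Z$ has variance at most $1/4$, and its two means differ by $D$. If $D\ge2$, Chebyshev's inequality gives $\tau\ge1-2/D^2\ge1/2$.

If $D<2$, consider $z(p)=\mathbb E_pe^{iZ}=\prod_k(1+p_k(e^{iu_k}-1))$. The squared modulus of the $k$th factor lies in $[1-u_k^2/4,1]$, so $|z(p)|^2,|z(q)|^2\ge3/4$. The derivative of that factor's argument in $p_k$ is $\sin u_k$ divided by its squared modulus. Integrating from $q$ to $p$, the arguments of $z(p)$ and $z(q)$ differ by some $\vartheta\in[0.84D,4D/3]\subset[0,\pi]$. Hence
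$$2\tau\ge|z(p)-z(q)|\ge\sqrt3\sin(\vartheta/2)\ge\sqrt3\,\vartheta/\pi\ge0.4D .$$
In both cases $\tau\ge\min\{2/5,D/5\}$. $\square$

*Proof of Proposition 2.* We first claim that
$$2\rho d^2/\tau\le d^2/2+C\rho^2/K. \tag{F.1}$$
This is immediate if $\tau\ge4\rho$. Otherwise $\tau<2/5$, so Lemma F.1 gives $d\le100\tau/\sqrt K$, and the claim follows.

Admissibility changes the probability of $A$ by at most $\rho$. So the conditional mean of $\varphi$ is at most $-d^2+2\rho d^2/\tau$ when $a$ is the true score vector. It is at least $d^2-2\rho d^2/\tau$ when $b$ is the true score vector. By (F.1), for all $\pi\in\Pi$,
$$\Psi(\pi^\star,\pi)\le-\tfrac12\mathcal E(\pi)+C\rho^2/K,\qquad\Psi(\pi,\pi^\star)\ge\tfrac12\mathcal E(\pi)-C\rho^2/K.$$
A minimizer $\hat\pi$ satisfies $\Psi(\hat\pi,\pi^\star)\le\sup_\pi\Psi(\pi^\star,\pi)$. This proves part 1.

Lemma F.1 and boundedness give $|\varphi|\le2d^2/\tau\le Cd$. So the summands estimating $\Psi(\pi^\star,\pi)$ and $\Psi(\pi,\pi^\star)$ are bounded and have variance at most $C\mathcal E(\pi)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ each of these empirical means is within
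$$\mathcal E(\pi)/4+C\log(2|\Pi|/\delta)/n$$
of its expectation. Repeating the comparison proves part 2.

For part 3, take one prompt, two responses, a uniform reference and sampled lists. Let the two policies have score gaps $0$ and $\rho/\sqrt K$. By (B.1), their ranking laws $P_a,P_b$ are within TV distance $\rho$ on every list. The oracle $Q\propto\max\{P_a,P_b\}$ has normalizing constant at most $1+\rho$, so it is admissible for both. The two policies are at squared distance $\rho^2/(4K)$. Any estimator therefore has expected error at least $\rho^2/(16K)$ for one of them. $\square$
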